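# The Bias of Hadamard Sketching for Distributed Regression at Constant Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far averaging can reduce the error of least squares solutions computed from randomized Walsh–Hadamard sketches, with rows sampled with replacement. The data matrix is $n\times d$ with $d$ large. The sketch size $m$ is any fixed multiple of $d$ greater than one, and the leverage scores are at most $\mu$, where $\mu$ is polynomially small in $d$. Conditioned on an event of high probability, we give a formula for the bias to first order in $\mu$. It implies that the bias, relative to the optimal residual norm, is at most $(1+o(1))\,\mu d^2/(2(m^2-d^2))$. An explicit example attains this value when $d/\mu$ is a power of two, and at least half of it in general. Hence the Hadamard sketch matches the error of the Gaussian sketch for $o(\mu^{-2})$ workers, and its worst-case error floor is $\Theta(\mu^2)$. The same bias bounds hold for least-norm problems.

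## 1 Introduction

In distributed sketching, each of $q$ workers solves an independently compressed copy of a regression problem, and a master node averages the answers. The variance falls as $1/q$ while the bias stays fixed. The bias therefore decides how many workers are worth using.

Bartan and Pilanci [2] showed that the Gaussian sketch is unbiased and has expected relative error exactly $\frac1q\frac{d}{m-d-1}$. For the much faster randomized Hadamard sketch they proved an upper bound on the bias. However, in the experiments in their appendix, with $m$ between $2d$ and $2.5d$, this sketch showed no visible bias while row sampling did. They suggested that their bound might be loose.

We find the sharp bound at such sketch sizes for large incoherent problems. It is proportional to the largest leverage score. For instance, take $m=2d$, leverage scores at most $2d/n$, and $n$ of order $d^c$ for a fixed $c>1$. The worst-case floor on the relative error is then
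$$(1+o(1))\,\frac{d^2}{9n^2}.$$
Thus the floor falls with the number of data points, although each worker sees only $2d$ rows.

### 1.1 Related Work and Main Contributions

We compare bounds on the squared bias divided by the optimal cost. For the Hadamard sketch, the bound of [2] is $4\epsilon d/m$, where $\epsilon$ is the distortion of the inverse sketched Gram matrix; see also [3]. Wang, Gittens and Mahoney [14] obtain a floor of $\tilde O(d^2/m^2)$. The best bound we know is $\tilde O(d^3/m^3+d/m^2)$, due to Niu, Garg, Dereziński and Liao [12], whose analysis uses logarithmic oversampling. None of these bounds tends to zero when $m/d$ is fixed.

Other sketches are better understood in this regime. Approximate leverage score sampling can have squared bias $\Omega(d^2/m^2)$ [12]. Data-dependent sparse sketches with $s$ nonzeros per row achieve $\tilde O(d^2/(sm^2)+d/m^2)$ [9]. Uniformly random orthonormal sketches are unbiased [8]. Dobriban and Liu [7] compute the limiting mean squared error of a single Hadamard sketch, which does not resolve a bias of lower order.

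Our contributions are a first-order formula for the bias of every incoherent instance (Theorem 1), a matching example (Theorem 2), and the resulting error of averaging (Theorem 3).

The proof expands the Hadamard sketch around the Gaussian sketch, ordering terms by the number of rows that interact. It uses several earlier ideas. Graph expansions for Hadamard matrices appear in [1] and, with cumulants, in [15]. We bound graph sums by writing them as products of operators, following [4, 10]. Excluding eigenvalues through expansions of polynomial statistics is in the spirit of [5]. Our example uses repeated rows on a subgroup, which is also the mechanism of Tropp's coupon collector example [13].

## 2 Preliminaries

Let $A\in\mathbb R^{n\times d}$ have full column rank, and let $x^*$ minimize $f(x)=\|Ax-b\|^2$. Put $r=b-Ax^*$ and assume $r\ne0$. Let $U$ be an orthonormal basis of the range of $A$, with rows $u_i^T$, and let $\Pi=UU^T$. The leverage scores $\ell_i=\|u_i\|^2$ sum to $d$.

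We take $n$ to be a power of two and identify row indices with their binary expansions, added modulo 2. The Walsh–Hadamard matrix is $H_{ij}=(-1)^{\langle i,j\rangle}$. As in [2], the sketch is $S=m^{-1/2}PHD$. Here $D$ is diagonal with independent random signs, and $P$ samples $m$ rows uniformly with replacement.

Worker $k$ draws an independent copy $S_k$ and returns $\hat x_k=\arg\min_x\|S_k(Ax-b)\|^2$. The master returns $\bar x=\frac1q\sum_k\hat x_k$. For one worker,
$$A(\hat x-x^*)=UM^{-1}z,\qquad M=U^TS^TSU,\qquad z=U^TS^TSr.$$

**Assumption 1.** A number $\theta\in(0,1/2]$ is fixed, $d$ is sufficiently large in terms of $\theta$, and
$$(1+\theta)d\le m\le d/\theta,\qquad \max_i\ell_i\le\mu,\qquad d^{-1/\theta}\le\mu\le d^{-\theta}.$$

Since $\mu$ is only an upper bound on the leverage scores, $n$ may be arbitrarily large. The constants $c,C$ and those in $O(\cdot)$ depend only on $\theta$. Limits are taken as $d\to\infty$.

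The matrix $M$ is singular with positive probability, so we condition on a good event, as in [9, 12]. Define
$$\lambda=\tfrac12\big(1-(1+\theta)^{-1/2}\big)^2,\qquad \mathcal E=\{M\succeq\tfrac\lambda4I\},\qquad \beta=\mathbb E[A(\hat x-x^*)\mid\mathcal E].$$
All proofs are in the appendix.

## 3 Randomized Hadamard Sketch

We first show that the good event is very likely and that a single sketch has nearly the Gaussian error.

**Lemma 1.** Under Assumption 1, $\mathbb P(\mathcal E)\ge1-\mu^{10}$ and
$$\mathbb E\big[\|A(\hat x-x^*)\|^2\mid\mathcal E\big]=\Big(\frac d{m-d-1}+O(\mu)\Big)f(x^*).$$

The bias depends on the convolution powers $\ell^{*k}(i)=\sum_{i_1+\dots+i_k=i}\ell_{i_1}\cdots\ell_{i_k}$ of the leverage scores. Set
$$\psi=\sum_{j\ge1}m^{-2j}\,\ell^{*(2j+1)}\in\mathbb R^n.$$

**Theorem 1 (Bias Formula).** Under Assumption 1,
$$\big\|\beta+\Pi\operatorname{diag}(\psi)\,r\big\|\le C\mu\,(\mu+d^{-1/2})\,\|r\|.$$

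**Remark 1.** Adding a constant to $\psi$ has no effect, because $\Pi r=0$. With $\hat\ell=H\ell$, Fourier inversion and Parseval's identity give
$$\frac{\|\Pi\operatorname{diag}(\psi)r\|}{\|r\|}\le\frac1n\sum_{j\ne0}\frac{|\hat\ell_j|^3}{m^2-d^2}\le\frac{\mu d\,\max_{j\neq0}|\hat\ell_j|}{m^2-d^2}.$$
So a bias of order $\mu$ requires the leverage scores to correlate with a nonconstant Walsh function.

### 3.1 Worst-Case Bias

Let $n_0$ be the smallest power of two with $n_0\ge d/\mu$, and let $n\ge2n_0$. Let $H'$ consist of $d-1$ distinct nonconstant columns of the Walsh–Hadamard matrix of order $n_0$. Consider
$$A=\begin{bmatrix}\mathbf 1&H'\\ \mathbf 1&0\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1\\-\mathbf 1\\0\end{bmatrix},\tag{1}$$
where the first two blocks have $n_0$ rows each.

**Theorem 2 (Sharp Bias Bound).** Under Assumption 1, every instance satisfies
$$\frac{\|\beta\|}{\|r\|}\le\big(1+O(\mu+d^{-1/2})\big)\,\mu\,\frac{d^2}{2(m^2-d^2)}.$$
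The instance (1) has leverage scores at most $\mu$ and satisfies
$$\frac{\|\beta\|}{\|r\|}=\big(1+O(\mu+d^{-1/2})\big)\,\frac d{n_0}\,\frac{d^2}{2(m^2-d^2)}.$$

Here $\mu/2<d/n_0\le\mu$, with equality when $d/\mu$ is a power of two. The choice $n=2n_0$, $m=2d$ gives the floor quoted in the introduction.

### 3.2 Error of the Averaged Solution

**Theorem 3 (Cost of Averaging).** Under Assumption 1, the event $\mathcal E^{(q)}$ that all $q$ sketches satisfy $\mathcal E$ has probability at least $1-q\mu^{10}$, and
$$\frac{\mathbb E[f(\bar x)\mid\mathcal E^{(q)}]-f(x^*)}{f(x^*)}=\frac1q\Big(\frac d{m-d-1}+O(\mu)\Big)+\frac{q-1}q\,\frac{\|\beta\|^2}{\|r\|^2}.$$
If $q=o(\mu^{-2})$, this is $1+o(1)$ times the Gaussian error on every instance. If $q\mu^2\to\infty$ and $q\mu^{10}\to0$, then on the instance (1), without conditioning, $(f(\bar x)-f(x^*))/f(x^*)=\Theta(\mu^2)$ with probability $1-o(1)$.

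## 4 Least-Norm Problems

The right sketch of [2] applies to underdetermined systems. To keep our notation, write the system as $A^Ty=b'$, with least-norm solution $y^*$. A worker finds the least-norm solution $\hat w$ of $A^TS^Tw=b'$ and returns $\hat y=S^T\hat w$.

**Corollary 1.** Under Assumption 1,
$$\big\|\mathbb E[\hat y\mid\mathcal E]-y^*+(I-\Pi)\operatorname{diag}(\psi)\,y^*\big\|\le C\mu(\mu+d^{-1/2})\|y^*\|.$$
Both estimates of Theorem 2 hold for $\|\mathbb E[\hat y\mid\mathcal E]-y^*\|/\|y^*\|$. The example is the matrix in (1), with $y^*$ equal to its first column.

## 5 Conclusion

On large incoherent problems, at every fixed oversampling ratio above one, averaging Hadamard sketches matches averaging Gaussian sketches for $o(\mu^{-2})$ workers. This range cannot be extended in the worst case. Our proofs use the group structure of the Walsh–Hadamard matrix, sampling with replacement, and polynomially small leverage scores. The constants are not explicit, so we make no numerical prediction for the small datasets of [2].

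## References

[1] G. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.*, 2014.

[2] B. Bartan and M. Pilanci. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538.

[3] B. Bartan and M. Pilanci. Distributed sketching for randomized optimization: exact characterization, concentration and lower bounds. arXiv:2203.09755.

[4] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.

[5] C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

[6] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. arXiv:1810.06089.

[8] E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

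[9] S. Garg, K. Tan and M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.

[10] J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.

[11] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[12] C. Niu, S. Garg, M. Dereziński and Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

[13] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. arXiv:1011.1595.

[14] S. Wang, A. Gittens and M. Mahoney. Sketched ridge regression: optimization perspective, statistical perspective, and model averaging. arXiv:1702.04837.

[15] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946.

## Appendix A: Proofs

We normalize $\|r\|=1$. The rows of $H$ and their negatives form a group under the entrywise product $\circ$. Row signs do not affect $S^TS$, so we may write $S^TS=\frac1m\sum_{a=1}^mDh_ah_a^TD$ with $h_a$ independent and uniform in this group. Then
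$$\mathbb E\,h_a(i_1)\cdots h_a(i_k)=\mathbf 1\{k\text{ is even and }i_1+\dots+i_k=0\}.\tag{2}$$

### A.1 Two Estimates for Diagrams

A *diagram* consists of:

- slots $1,\dots,2L$, where slot $j$ carries a row label $a(j)$;
- a partition $\sigma$ of the slots into blocks of even size, none of the form $\{2j,2j+1\}$;
- $t\ge0$ *loops*, each carrying two labels, possibly equal.

Fix complex end vectors $y,y'$ and complex $d\times d$ matrices, all of norm at most one. Define
$$N=\sum_{i}y_{i_1}\Big(\prod_{j=1}^{L-1}u_{i_{2j}}^TB_ju_{i_{2j+1}}\Big)y'_{i_{2L}}\prod_{j=1}^{2L}h_{a(j)}(i_j),$$
where $i=(i_1,\dots,i_{2L})$ is constant on each block. A loop with labels $a,a'$ and its own matrix $B$ has value $\sum_i(u_i^TBu_i)h_a(i)h_{a'}(i)$, of modulus at most $d$. The value $V$ of the diagram is $N$ times the values of its loops.

Slots $1$ and $2L$ are *ends*, and the others are *interior*. A block is *large* if it has at least four slots. A block of size two is *mixed* if its labels differ.

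Join two labels if they share a block or a loop, and call the components *clusters*. We require that every cluster contain a slot, and that slots $2j-1$ and $2j$ lie in the same cluster. A cluster is *plain* if it has one label and no large block.

Once the indices of the large blocks are fixed, the matrices $B_j$ and the blocks of size two link the slots into paths and cycles. Let $\nu$ be the number of cycles, plus the number of large blocks with no end, plus half the number of large blocks with one end.

**Lemma 2.**

(a) We have $\nu\le(L-1)/2$ and $|N|\le d^\nu$. If there is a large block, then $|N|\le\mu d^\nu$.

(b) Suppose there are two labels and $y$ is in the range of $U$. If there is a large block or a mixed pair, then $\|N\|_{L^2}\le\sqrt\mu\,d^\nu$. If there is a large block or at least two mixed pairs, then $\mathbb E|N|\le\mu d^\nu$.

*Proof.* (a) Summing the index of a pair produces $U^TWU$, $y^TWU$, $U^TWy'$ or $y^TWy'$, where $W$ is a diagonal sign matrix. Each has norm at most one. So a path is bounded by the product of the norms of its two terminal vectors. A cycle is a trace bounded by $d$.

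It remains to sum over each large block, with a factor $\sqrt{\ell_i}$ for each interior slot and $|y_i|$ or $|y_i'|$ for each end. The sum is at most $\mu d$, $\mu\sqrt d$ or $\mu$ when the block has zero, one or two ends.

A cycle uses at least four interior slots, because no block is $\{2j,2j+1\}$. So does a large block with no end, and a large block with one end uses at least three. There are $2L-2$ interior slots, which bounds $\nu$.

(b) By (a) we may assume that $\sigma$ is a pairing. Mixed pairs have $W=\operatorname{diag}(h_1\circ h_2)$, and other pairs have $W=I$. By (2), for fixed $x$,
$$\mathbb E\|U^TWx\|^2\le\mu\|x\|^2,\qquad\mathbb E\|U^TWU\|_F^2\le\mu d.$$
If the path contains a mixed pair, the one nearest to $y'$ bounds it by $\|U^TWx\|$ for a fixed $x$ with $\|x\|\le1$. If it contains at least two, the two outermost ones give two such factors. A cycle containing a mixed pair is at most $\sqrt d\,\|U^TWU\|_F$, and one containing at least two is at most $\|U^TWU\|_F^2$. Cauchy–Schwarz finishes the proof. ∎

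**Lemma 3.** Suppose $p$ labels occur. Then $|\mathbb EV|$ is at most $d^{L+t-p}$ times one factor per cluster. The factor is $\mu^{p_\Gamma-1}$ for a cluster $\Gamma$ with $p_\Gamma\ge2$ labels, $\mu/d$ for a one-label cluster that is not plain, and $1$ for a plain cluster. The bound still holds if each occurrence of $h_a$ is multiplied entrywise by a fixed sign vector.

*Proof.* Regard each loop as an additional block with two extra slots. By (2), the mean vanishes unless every label has an even number of slots. In that case, taking the mean restricts the indices so that those of each label sum to zero.

*Counting within a cluster.* Let $\Gamma$ have $2k$ slots and $n_\Gamma$ blocks. Let $\Omega_\Gamma$ be the set of allowed assignments $\omega$ of indices to its blocks. The constraints form a label-by-block matrix over $\mathbb F_2$, of rank $\rho$ say. Put $\varphi=n_\Gamma-1-\rho$. For any block $X_0$ and any index $i$,
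$$\sum_{\omega\in\Omega_\Gamma:\ \omega(X_0)=i}\ell_i^{|X_0|/2-1}\prod_{X\ne X_0}\ell_{\omega(X)}^{|X|/2}\ \le\ c_\Gamma:=d^\varphi\mu^{k-1-\varphi}.\tag{3}$$
Indeed, the columns of the matrix sum to zero, so $\rho$ independent columns can be chosen avoiding $X_0$. Their indices are determined by the others. Each of the $\varphi$ free indices sums one factor $\ell$ to $d$. The other $k-1-\varphi$ factors are at most $\mu$.

We claim that $\varphi\le k-p_\Gamma$. The bipartite multigraph of labels and blocks, with one edge per slot, is connected and has even degrees. An Euler circuit splits the blocks into $k$ pairs, which form a connected multigraph on the labels. Its incidence matrix over $\mathbb F_2$ has nullity $k-p_\Gamma+1$. Giving each pair the value of its block embeds the kernel of our constraint matrix in the kernel of this one. Hence $n_\Gamma-\rho\le k-p_\Gamma+1$, as claimed.

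It follows that $c_\Gamma\le d^{k-p_\Gamma}\mu^{p_\Gamma-1}$. If there is a large block, then also $\varphi\le k-2$, so $c_\Gamma\le d^{k-2}\mu$. The numbers $k$ sum to $L+t$. It therefore suffices to prove $|\mathbb EV|\le\prod_\Gamma c_\Gamma$.

*Combining clusters.* Up to signs, the summand of $N$ is
$$y^T(e_{i_1}e_{i_2}^T)\,UB_1U^T\,(e_{i_3}e_{i_4}^T)\cdots(e_{i_{2L-1}}e_{i_{2L}}^T)\,y'.$$
Within this product, the first slot of each cluster is odd and its last slot is even. At all its other slots, replace $e_i$ by $\Pi e_i=\sqrt{\ell_i}\,\tilde u_i$, where $\|\tilde u_i\|\le1$. This does not change the product.

Collect these square roots, the loop weights and the signs into one scalar per cluster. Its modulus is at most $\alpha(\omega)\alpha'(\omega)$, where $\alpha^2$ and $\alpha'^2$ are the summands of (3) with $X_0$ the block of the first and of the last slot, respectively.

Now evaluate the sum from left to right. The state is an array of vectors, indexed by the assignments of the clusters that have been opened and not yet closed. Give it the Euclidean norm.

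- The first slot of $\Gamma$ maps a vector $x$ to the scalars $(\alpha(\omega)x_{i_{\rm first}(\omega)})_{\omega\in\Omega_\Gamma}$. By (3), this map has norm at most $\sqrt{c_\Gamma}$.
- An intermediate slot takes an inner product with some $\tilde u_i$, or multiplies a scalar by some $\tilde u_i$. These maps and the matrices $UB_jU^T$ are contractions.
- The last slot maps scalars $(x_\omega)$ to $\sum_\omega\gamma(\omega)x_\omega e_{i_{\rm last}(\omega)}$, where $|\gamma|\le\alpha'$. By (3) and Cauchy–Schwarz, this map has norm at most $\sqrt{c_\Gamma}$.

Multiplying these norms proves the lemma. ∎

### A.2 Expansion around the Gaussian Sketch

Fix a unit vector $v\in\mathbb R^d$, and let $w,w'\in\{v,z\}$. Define $M_p,z_p,w_p,w_p'$ like $M,z,w,w'$, but from an independent sketch with $m-p$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. Let
$$\mathcal G_p=\{\lambda I\preceq M_p\preceq5I,\ \|z_p\|\le5\}.$$
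The singular values of an $m'\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+x$ of $\sqrt{m'}$ with probability at least $1-2e^{-x^2/2}$ [6]. Hence $\mathbb P(\mathcal G_p^c)\le e^{-cd}$ for $p=O(\log d)$.

Fix $\chi>0$ and an integer $s_0\ge4$, depending only on $\theta$, such that
$$\chi\log(30s/\lambda)\le\theta s/40\qquad\text{for all }s\ge s_0.\tag{4}$$
Let $\mathcal C$ be the ellipse through $\lambda/2$ with foci $\lambda$ and $s_0+5$.

**Lemma 4.** There are linear functionals $\Phi_0,\dots,\Phi_{s_0}$ on the continuous functions on $\mathcal C$ with the following properties.

(a) $|\Phi_p(F)|\le C\mu^{\lceil p/2\rceil}\max_{\mathcal C}|F|$ and $|\Phi_1(F)|\le C(\mu/d)\max_{\mathcal C}|F|$.

(b) If $F$ is analytic on and inside $\mathcal C$, then $\Phi_0(F)=\mathbb E[\mathbf 1_{\mathcal G_0}w_0^TF(M_0)w_0']$.

(c) Let $k_0+2\le\chi\log d$. If $F$ is a polynomial of degree at most $k_0$ whose coefficients have absolute sum at most $(3/\lambda)^{k_0}$, then
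$$\mathbb E\,w^TF(M)w'=\sum_{p=0}^{s_0}\Phi_p(F)+O(d^{-\theta s_0/20}).$$

*Proof.* **Step 1: an exact expansion.** Each monomial $w^TM^jw'$ contains $k\le k_0+2$ factors $S^TS$. Expand each factor over its row label and its two coordinates. The moment–cumulant formula gives
$$\mathbb E\prod_{j=1}^{2k}D_{i_ji_j}=\sum_\sigma\kappa_\sigma\mathbf 1\{i\text{ is constant on the blocks of }\sigma\},\qquad\kappa_\sigma=\prod_{X\in\sigma}\kappa_{|X|}.$$
Here $\log\cosh x=\sum_j\kappa_jx^j/j!$. Only even blocks occur, $\kappa_2=1$ and $\kappa_4=-2$. The sum of $|\kappa_\sigma|$ over partitions of $2L$ points is the $2L$-th derivative of $\sec x$ at zero. This counts alternating permutations, so it is at most $(2L)!$.

If the slots of a row are paired among themselves, its vector $h_a$ cancels. The sum over these pairings is Wick's formula for an independent Gaussian row. Group the terms by the set of rows that occur and are not of this kind. There are $\binom mp$ sets of size $p$, and by symmetry we may take the set to be $\{1,\dots,p\}$. All other rows can then be replaced by Gaussian rows.

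The case $p=0$ gives the Gaussian expectation. For $p\ge1$, a term is specified by a word in $\{0,1,\dots,p\}^k$, where $0$ stands for the sum over Gaussian rows, and by a partition of the slots of the nonzero letters. Powers of $M_p$ stand between consecutive nonzero letters.

Declare each pair block that joins the two sides of such a power to be a loop, and remove its slots. The result is a diagram with $L+t$ equal to the number of nonzero letters. Its loops form a walk from $a(2j-1)$ to $a(2j)$ for each $j$, so the requirements on clusters hold. It has $p$ labels, no plain cluster, and weight $\binom mp\kappa_\sigma m^{-L-t}$.

**Step 2: terms with $s=p+L>s_0$.** Since no cluster is plain, the factors in Lemma 3 multiply to at most $\mu^{\lceil p/2\rceil}$. Also $L+t\ge p$ and $m\ge d$. On $\mathcal G_p$, Lemmas 2 and 3 therefore give
$$\binom mp m^{-L-t}|\mathbb E_hV|\le5^k\min\{\mu^{p/2},d^{p-L/2}\}\le5^kd^{-\theta s/10}.$$
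For the last inequality, use the first bound if $L\le4p$ and the second otherwise.

For given $p$ and $L$ there are at most $s^k$ words and $2^k$ placements of loops, and the cumulant weights sum to at most $(2L)!$. These terms therefore total at most
$$\sum_{s>s_0}(30s/\lambda)^{k_0+2}\cdot s(2k_0+4)^{2s}\cdot d^{-\theta s/10}.$$
The first factor is at most $d^{\theta s/40}$ by (4), and so is the second for large $d$. The sum is $O(d^{-\theta s_0/20})$.

The same count applies to all terms on $\mathcal G_p^c$, with $5$ replaced by $\max(5,\|M_p\|,\|z_p\|)$. By Cauchy–Schwarz and the Gaussian tail bound, their total is at most $e^{-cd+O(\log^2d)}$.

**Step 3: summing the loops.** From now on $p+L\le s_0$ and $\mathcal G_p$ holds. Write $F(M)=\frac1{2\pi\mathrm i}\oint F(\zeta)(\zeta-M)^{-1}d\zeta$ over a large circle, and expand in powers of $1/\zeta$. Summing over the zeros in the word replaces each power of $M_p$ by $R=(\zeta-M_p)^{-1}$. An end coming from $v$ has end vector $URv$. An end coming from $z$ has end vector $URz_p$ or $r$.

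Define the $p\times p$ matrix
$$K_{aa'}=\frac1m\sum_i(u_i^TRu_i)h_a(i)h_{a'}(i).$$
For fixed slots, summing over the $L$ walks gives
$$\Psi(K)=\prod_{j=1}^L\big[(I-K)^{-1}\big]_{a(2j-1),a(2j)}.$$

Let $\pi$ be the partition of the labels into the components formed by the loops alone. By Möbius inversion, the walks with a given $\pi$ sum to
$$\Psi_\pi(K)=\sum_{\pi'\le\pi}\operatorname{Mob}(\pi',\pi)\,\Psi(K^{\pi'}),$$
where $K^{\pi'}$ is $K$ with the entries between different parts of $\pi'$ set to zero.

A *type* specifies $L$, the slot labels, $\sigma$, $\pi$ and the choice of ends. It determines the clusters. The types that arise in Step 1 are those in which each part of $\pi$ contains a slot label, $a(2j-1)$ and $a(2j)$ lie in the same part, and no cluster is plain. There are $O(1)$ of them. Define
$$\Phi_p(F)=\binom mp\sum_{\rm types}\kappa_\sigma m^{-L}\,\mathbb E\Big[\mathbf 1_{\mathcal G_p}\frac1{2\pi\mathrm i}\oint_{\mathcal C}F(\zeta)\,\Psi_\pi(K)\,N\,d\zeta\Big].\tag{5}$$
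Define $\Phi_0$ by the same integral with integrand $F(\zeta)\,w_0^TRw_0'$, which gives (b).

To obtain (c), we must justify moving the circle to $\mathcal C$. We have $K=Y^T(I\otimes R)Y$, where column $a$ of $Y$ is $m^{-1/2}(h_a(i)u_i)_i$, so $\|Y\|^2\le p$. The Woodbury identity gives
$$(I-K)^{-1}=I+Y^T(\zeta-I\otimes M_p-YY^T)^{-1}Y.$$
The same holds for principal submatrices of $K$. Thus all poles lie in $[\lambda,s_0+5]$, which proves (c). Moreover, $R$, $K^{\pi'}$ and $(I-K^{\pi'})^{-1}$ have norm $O(1)$ for $\zeta\in\mathcal C\cup\{0\}$.

**Step 4: bounding one type.** Fix such a $\zeta$ and the Gaussian rows. The diagonal of $K$ is then deterministic. For $a\ne a'$, the entry $K_{aa'}$ depends only on $h_a\circ h_{a'}$, and (2) gives
$$\mathbb E_h|K_{aa'}|^2\le C\mu/d.\tag{6}$$

Multiply $\Psi$ by a fixed smooth cutoff, so that it becomes smooth and compactly supported and is unchanged near all the matrices $K^{\pi'}$. In each variable $K_{aa'}$ with $a<a'$, Taylor expand at zero into a constant term, two linear terms (in $K_{aa'}$ and its conjugate), and a remainder. This splits $\Psi$ into $O(1)$ pieces.

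Each piece has a set $E_1$ of linear edges and a set $E_2$ of remainder edges. It equals the product of its linear variables times a function of the diagonal and the $E_2$ variables. By Taylor's formula, that function is bounded by $C\prod_{E_2}|K_{aa'}|^2$. A piece vanishes when the variable of any of its edges is zero. Hence $\Psi_\pi$ is the sum of the pieces for which $E_1\cup E_2$ has components $\pi$.

Take one such piece. Let $E_2$ have $p'$ components on the $p$ labels, and choose a spanning forest of it. Condition on $h_a\circ h_{a'}$ for the $p-p'$ forest edges. These products are independent and uniform, and they determine all the $E_2$ variables. By (6), the function of these variables has mean modulus at most $C(\mu/d)^{p-p'}$.

Under this conditioning, the vectors $h_a$ in one component are fixed sign vectors times a single uniform group element, independently across components. Merge each component into one label and treat the edges of $E_1$ as loops. The clusters are unchanged apart from the merging, so Lemma 3 applies. Writing $t=|E_1|$, the piece contributes at most $\max_{\mathcal C}|F|$ times
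$$C\,m^{p-L-t}(\mu/d)^{p-p'}d^{L+t-p'}\le C\mu^{p-p'}$$
times the factors of the merged clusters. In total, an original cluster with $p_\Gamma\ge2$ labels receives at most $\mu^{p_\Gamma-1}$, and one with a single label receives $\mu/d$. This proves (a). ∎

### A.3 Proof of Lemma 1

Let $T_J$ be the Chebyshev polynomial of degree $J$. Let $\phi$ be the decreasing affine map from $[\lambda,s_0+5]$ onto $[-1,1]$. Put
$$Q(x)=\frac{T_J(\phi(x))}{T_J(\phi(\lambda/4))},\qquad F(x)=\frac{1-Q(x)/Q(0)}x.$$
Then $Q\ge1$ on $[0,\lambda/4]$. From $T_J(\cosh x)=\cosh Jx$ we get
$$\max_{\mathcal C}|Q|=Q(\lambda/2)\le2e^{-c_0J/\sqrt{s_0}},$$
where $c_0>0$ depends only on $\lambda$. Set $J=\lceil10\sqrt{s_0}\log d/(c_0\theta)\rceil$ and $\eta=d^{-10/\theta}$. On $\mathcal C$ we then have $Q=O(\eta)$ and $F=1/\zeta+O(\eta)$.

With $k_0=2J$ we can take $\chi$ to be $\sqrt{s_0}$ times a constant depending only on $\theta$. Thus (4) holds once $s_0$ is large, and we also require $s_0\ge400/\theta^2$. The roots of $Q$ are real and at least $\lambda$, so $Q^2$, $F$ and $F^2$ meet the coefficient condition of Lemma 4. The error in Lemma 4(c) is $O(\eta^2)$.

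Applying Lemma 4 to $Q^2$ gives $\mathbb E\|Q(M)v\|^2+\mathbb E\|Q(M)z\|^2\le C\eta^2$. Summing over an orthonormal basis of vectors $v$,
$$\mathbb P(\mathcal E^c)\le\mathbb E\operatorname{tr}Q(M)^2\le Cd\eta^2\le\mu^{10}.$$

For $x\ge\lambda/4$ we have $|F(x)-1/x|\le4|Q(x)|/\lambda$. For all $x\ge0$ we have $|F(x)|\le(J+|Q(x)|)/\lambda$; on $[0,\lambda]$ this follows by factoring $Q$ over its roots. The Jensen and Khintchine inequalities give $\mathbb E\|z\|^4\le Cd^2$. Therefore
$$\big\|\mathbf 1_{\mathcal E}M^{-1}z-F(M)z\big\|_{L^2}\le C\eta+CJ\sqrt d\,(d\eta^2)^{1/4}\le C\mu^4.\tag{7}$$

Lemma 4 applied to $F^2$ gives
$$\mathbb E\|F(M)z\|^2=\mathbb E\big[\mathbf 1_{\mathcal G_0}\|M_0^{-1}z_0\|^2\big]+O(\mu).$$
The variable $\|M_0^{-1}z_0\|^2$ is a ratio of independent chi-squared variables with $d$ and $m-d+1$ degrees of freedom [11]. It has mean $d/(m-d-1)$ and bounded second moment, so the indicator changes its mean by $O(e^{-cd})$. Together with (7), this proves the lemma. ∎

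### A.4 Proof of Theorem 1

Apply Lemma 4 to $F$ with $w=v$ and $w'=z$. Given $M_p$, the vector $z_p$ is symmetric. So $\Phi_0$ and all types ending in $URz_p$ vanish. By (7) and Lemma 4(a),
$$v^TU^T\beta=\Phi_2(1/\zeta)+O(\mu^2+\mu/d).$$
The function $\Psi_\pi(K)N$ is analytic outside $\mathcal C$ and vanishes at infinity. For $1/\zeta$, the normalized contour integral in (5) therefore equals $-\Psi_\pi(K)N$ at $\zeta=0$.

We now work at $\zeta=0$, with $y=URv$, $y'=r$ and $W=\operatorname{diag}(h_1\circ h_2)$. A type has weight $O(d^{2-L})$. If the last slot belongs to an unmixed pair, then $N=0$, because $U^Tr=0$. The discrete partition $\pi$ selects the constant Taylor term of $\Psi$ in $K_{12}$. The one-part partition selects the linear term and the remainder.

**Negligible terms.** Each of the following contributes $O(\mu d^{-1/2})$.

1. *Remainders with $L\ge2$.* By (6) and Lemma 2(a), these are $O(d^{2-L}(\mu/d)d^{(L-1)/2})$.
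2. *Linear terms with $L\ge2$.* Either $N=0$, or (6) and Lemma 2(b) give $O(\mu d^{3/2-L+\nu})$. We have $\nu=0$ for $L=2$, and $\nu\le(L-1)/2$ for $L\ge3$.
3. *Constant terms with $L\ge3$.* Each label has an even number of slots and no cluster is plain. So there is a large block or at least two mixed pairs, and Lemma 2(b) gives $O(\mu d^{2-L+\nu})$. This suffices unless $L=3$ and $\nu=1$. In that case $\{1,6\}$ is a block, which we may assume is mixed. The four interior slots then contain each label an odd number of times. They form one block or a cycle with exactly one mixed pair. Either way $N=(y^TWr)\sum_i\gamma_iW_{ii}$ with $|\gamma_i|\le C\mu$. Hence $|\mathbb E_hN|\le C\mu$, and the contribution is $O(\mu/d)$.

**A cancellation.** Put
$$\tau=m^{-2}(1-K_{11})^{-2}\sum_iy_ir_i\,u_i^TRu_i.$$
In this paragraph we omit the common factor $-\binom m2$. There are no constant terms with $L=1$. Those with $L=2$ have labels $(1,1,2,2)$ or $(2,2,1,1)$, and partition $\{1,3\}\{2,4\}$ or $\{1,2,3,4\}$. By (2), their means over $h$ sum to $2(1+\kappa_4)\tau=-2\tau$.

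For $L=1$, only the labels $(1,2)$ and $(2,1)$ contribute. They have
$$N=y^TWr,\qquad\Psi=\frac{K_{12}}{(1-K_{11})^2-K_{12}^2}.$$
Their linear terms sum to $2\tau$, which cancels the constant terms.

**The main term.** Only the remainder with $L=1$ is left. Define
$$G=\frac{M_2^{-1}}{1+\operatorname{tr}(M_2^{-1})/m},\qquad x=\frac1m\sum_i(u_i^TGu_i)W_{ii},\qquad g(x)=\frac{x^3}{1-x^2}.$$
Since $R=-M_2^{-1}$, this remainder contributes
$$-(m-1)\,\mathbb E\big[\mathbf 1_{\mathcal G_2}\,g(x)\,v^TGU^TWr\big].\tag{8}$$

We now replace $G$ by $I$. For a unit vector $u$, the variable $m/(u^TM_2^{-1}u)$ is chi-squared with $m-d-1$ degrees of freedom [11]. So $u^TM_2^{-1}u$ and $1+\operatorname{tr}(M_2^{-1})/m$ are both within $O(d^{-1/2})$ of $m/(m-d)$ in $L^2$. It follows that $\|u^TGu-1\|_{L^2}=O(d^{-1/2})$.

Put $x_0=\frac1m\sum_i\ell_iW_{ii}$. By (2),
$$\mathbb E(x-x_0)^2\le C\mu/d^2,\qquad\mathbb E(x^2+x_0^2)\le C\mu/d.$$
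On $\mathcal G_2$ we have $|x|\le1/(1+\lambda)$, and always $|x_0|\le1/(1+\theta)$. Hence $|g(x)-g(x_0)|\le C|x-x_0|(|x|+|x_0|)$. By Cauchy–Schwarz, replacing $x$ by $x_0$ changes (8) by $O(\mu d^{-1/2})$.

Rotation invariance gives $\mathbb E[\mathbf 1_{\mathcal G_2}G]=(1+O(d^{-1/2}))I$. Also $G$ is independent of $W$, and $m\,\mathbb E|g(x_0)|\le C\mu$. Thus, up to $O(\mu d^{-1/2})$, expression (8) equals
$$-m\,\mathbb E\big[g(x_0)\,v^TU^TWr\big].$$
Finally, (2) gives $\mathbb E[(mx_0)^{2j+1}W_{ii}]=\ell^{*(2j+1)}(i)$. Therefore $m\,\mathbb E[g(x_0)W]=\operatorname{diag}(\psi)$. Taking the supremum over $v$ proves the theorem. ∎

### A.5 Proofs of the Remaining Results

**Proof of Theorem 2.** Since $0\le\ell^{*k}(i)\le\mu d^{k-1}$, we have $0\le\psi_i\le\mu d^2/(m^2-d^2)$. Subtracting the midpoint of this interval from $\psi$ does not change $\Pi\operatorname{diag}(\psi)r$. Theorem 1 then gives the upper bound.

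In (1), the columns of $A$ and the vector $b$ are mutually orthogonal, so $r=b$. Let $a_1$ be the first column of $A$. Then
$$\ell=\frac{d\,a_1+(d-1)\,b}{2n_0},$$
whose entries are at most $d/n_0\le\mu$. The first $2n_0$ indices form a subgroup on which $a_1$ and $b$ are distinct characters. Hence
$$\ell^{*k}=\frac{d^ka_1+(d-1)^kb}{2n_0},\qquad\Pi\operatorname{diag}(\psi)\,b=\frac1{2n_0}\,\frac{(d-1)^3}{m^2-(d-1)^2}\,a_1.$$
Since $\|a_1\|=\|b\|$, Theorem 1 gives the stated value. ∎

**Proof of Theorem 3.** The probability bound is a union bound. Given $\mathcal E^{(q)}$, the vectors $A(\hat x_k-x^*)$ are i.i.d. with mean $\beta$. Also $f(\bar x)-f(x^*)=\|A(\bar x-x^*)\|^2$. Expanding the square, as in the bias–variance decomposition of [2], and applying Lemma 1 gives the identity. By Theorem 2 its last term is $O(\mu^2)$, which proves the claim for $q=o(\mu^{-2})$.

The conditional mean of $\|A(\bar x-x^*)-\beta\|^2$ is $O(\|r\|^2/q)$. On the instance (1) this is $o(\|\beta\|^2)$ when $q\mu^2\to\infty$. Markov's inequality and $\mathbb P(\mathcal E^{(q)})\to1$ give the last claim. ∎

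**Proof of Corollary 1.** Write $y^*=Uv$. On $\mathcal E$ we have $\hat y=S^TSUM^{-1}v$. Thus $\Pi\hat y=y^*$, and $r^T\hat y=v^TM^{-1}z$ for every $r$ orthogonal to the range of $U$. The event $\mathcal E$ does not depend on $r$, so Theorem 1 gives the formula.

The upper bound follows by subtracting the same midpoint from $\psi$. For the example,
$$(I-\Pi)\operatorname{diag}(\psi)\,a_1=\frac1{2n_0}\,\frac{(d-1)^3}{m^2-(d-1)^2}\,b,$$
which gives the stated value. ∎
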